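\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{dsfont}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\newcommand{\err}{\mathrm{err}}
\newcommand{\cov}{\mathrm{cov}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Conditional coverage from three neighbouring levels: a short proof for Width-Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Width-Adaptive Conformal Inference (WACI) sorts prediction intervals into bins by length and keeps one miscoverage level per bin. Sebasti\'an, Gonz\'alez-Guill\'en and Juan showed that, with geometric weights and bounded levels, the long-run coverage of every bin visited infinitely often equals the target. Their argument solves a linear system in all the bins and cites the invertibility of a Toeplitz matrix. We prove the theorem in a few lines, from one scalar identity and with no external result. The proof also gives an explicit finite-sample bound. A separate argument shows that the levels are always bounded when each bin uses its own level.
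\end{abstract}

\end{frontmatter}

\section{Context of the problem}\label{sec:context}

Prediction intervals for a time series $y_1,y_2,\dots$ are usually judged by the fraction of observations that they contain. This fraction can be on target even though the short intervals fail too often and the long ones too rarely. The Width-Adaptive Conformal Inference (WACI) method of \cite{sebastian2024} is designed to correct this imbalance. It adjusts an initial interval by an amount that depends on the length of that interval.

The main theorem of that work (Theorem 4) says that each range of lengths receives the correct coverage in the long run. The difficulty is that every observation changes the adjustment in every range, so the errors made in one range have to be separated from all the others.

This paper makes two contributions:
\begin{enumerate}
    \item The theorem is proved under its original assumptions by a direct cancellation among three neighbouring ranges. This replaces all the linear algebra of the original proof and yields an explicit rate.
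    \item The assumption that the adaptive levels stay bounded, which the original work leaves unproved, is verified when each range uses its own level. This is a supplement, and the proof of the theorem does not use it.
\end{enumerate}

Section \ref{sec:prior} recalls the method and the existing argument. The new proof is contained entirely in Section \ref{sec:proof}. Section \ref{sec:example} gives an example that fixes the sense in which coverage converges, and Section \ref{sec:conclusions} concludes. Boundedness is treated in \ref{ap:bounded}.

\section{Prior work on adaptive conformal methods}\label{sec:prior}

\subsection{General overview}

Adaptive Conformal Inference (ACI), due to \cite{gibbs2021}, updates a single level by $\alpha_{t+1}=\alpha_t+\gamma(\alpha^*-\err_t)$. Here $\alpha^*\in(0,1)$ is the target miscoverage, $\gamma>0$ is a step size and $\err_t\in\{0,1\}$ indicates a miss at time $t$. The level stays in $[-\gamma,1+\gamma]$, so adding up the updates from $\alpha_1=\alpha^*$ gives
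\begin{equation}\label{eq:aci}
\left|\frac1T\sum_{t=1}^T\err_t-\alpha^*\right|\le\frac{\gamma+\max\{\alpha^*,1-\alpha^*\}}{\gamma T}.
\end{equation}
Both the original proof for WACI and ours borrow this summation.

\cite{angelopoulos2025} and \cite{ramalingam2025} extend it to gradient updates of a vector and obtain coverage within groups. For a fixed number of groups, the bound of the latter has order $\sqrt T/T_i$ for a group seen $T_i$ times. A bound of that form does not give the theorem considered here, in which $T_i$ may grow arbitrarily slowly. The only earlier proof of this theorem that we know of is the original one.

\subsection{Width-Adaptive Conformal Inference (WACI)}\label{sec:waci}

The possible lengths are divided into consecutive bins $\mathcal L(1),\dots,\mathcal L(n)$. At time $t$ a base model supplies an interval $[\widehat l_t,\widehat u_t]$, whose length lies in the bin with index $i_t$. The method takes a level $\tilde\alpha_t$ from a vector $\bm\alpha_t\in\mathbb R^n$, according to that length, and reports
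\[
\widehat C^c_t=\left[\widehat l_t-Q_{1-\tilde\alpha_t}(\mathcal S),\ \widehat u_t+Q_{1-\tilde\alpha_t}(\mathcal S)\right],
\]
where $Q_p(\mathcal S)$ is the empirical $p$-quantile of the conformity scores $\mathcal S$, which include $+\infty$. Put $\err_t=\mathds 1(y_t\notin\widehat C^c_t)$.\footnote{The original algorithm initializes $\err_1=0$. This alters the number of recorded misses by at most one and affects no limit.} With geometric weights of decay rate $\lambda\in(0,1)$, the levels evolve by
\begin{equation}\label{eq:update}
\bm\alpha_1[j]=\alpha^*,\qquad
\bm\alpha_{t+1}[j]=\bm\alpha_t[j]+\gamma\lambda^{|j-i_t|}(\alpha^*-\err_t),\qquad j=1,\dots,n.
\end{equation}

For a horizon $T$, let $\mathcal I_i=\{t\le T: i_t=i\}$ and $T_i=\#\mathcal I_i$. When $T_i\ge1$, the coverage conditional on bin $i$ is
\[
\cov_i(T)=\frac1{T_i}\sum_{t\in\mathcal I_i}(1-\err_t).
\]
\cite{sebastian2024} write their conclusion as a conditional probability, which the last step of their proof identifies with this frequency. We state it for the frequency. Section \ref{sec:example} shows that this reading is necessary, and derives what follows for probabilities.

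The original proof sums (\ref{eq:update}) and regroups the sum by bins. This produces $n$ equations $\bm b=\Lambda\bm c$, where $\bm b$ records the displacements of the levels, $\bm c$ records the accumulated errors of the bins and $\Lambda=(\lambda^{|j-k|})_{j,k}$. It then identifies $\Lambda$ as the correlation matrix of a first-order Markov signal, cites \cite{britanak2007} for its invertibility, and passes to the limit in $\|\Lambda^{-1}\bm b\|_2/T_i$.

\section{Our proposal}\label{sec:proposal}

On either side of its peak, the weight $\lambda^{|j-i_t|}$ is a geometric sequence in $j$, with ratio $\lambda$ or $1/\lambda$. A single three-term combination annihilates both sequences. Centred at $i$, it therefore registers only the updates whose peak is at $i$.

\subsection{Conditional coverage}\label{sec:proof}

\begin{theorem}\label{thm:main}
Suppose that the levels (\ref{eq:update}) satisfy $\bm\alpha_t[j]\in[-\nu,1+\nu]$ for some $\nu\ge0$ and all $t$ and $j$. Let $M=\nu+\max\{\alpha^*,1-\alpha^*\}$. Then, whenever $T_i\ge1$,
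\begin{equation}\label{eq:bound}
\left|\cov_i(T)-(1-\alpha^*)\right|\le\frac{1+\lambda}{1-\lambda}\cdot\frac{M}{\gamma T_i}.
\end{equation}
In particular, $\cov_i(T)\to1-\alpha^*$ as $T\to\infty$ for every bin $i$ that is visited infinitely often.
\end{theorem}

\begin{proof}
For $0\le j\le n+1$ let
\[
f(j)=\gamma\sum_{t=1}^T\lambda^{|j-i_t|}(\alpha^*-\err_t).
\]
By (\ref{eq:update}), $f(j)=\bm\alpha_{T+1}[j]-\alpha^*$ for $1\le j\le n$. Since $1\le i_t\le n$, we also have $f(0)=\lambda f(1)$ and $f(n+1)=\lambda f(n)$. Hence $|f|\le M$. For every integer $m$,
\begin{equation}\label{eq:identity}
(1+\lambda^2)\lambda^{|m|}-\lambda\left(\lambda^{|m-1|}+\lambda^{|m+1|}\right)=(1-\lambda^2)\,\mathds 1(m=0),
\end{equation}
because the subtracted term is $\lambda^{|m|}+\lambda^{|m|+2}$ if $m\ne0$, and $2\lambda^2$ if $m=0$. Take $m=i-i_t$, multiply by $\gamma(\alpha^*-\err_t)$ and sum over $t\le T$:
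\begin{equation}\label{eq:exact}
(1+\lambda^2)f(i)-\lambda\bigl(f(i-1)+f(i+1)\bigr)=\gamma(1-\lambda^2)\sum_{t\in\mathcal I_i}(\alpha^*-\err_t).
\end{equation}
The left side is at most $(1+\lambda)^2M$ in absolute value. Dividing by $\gamma(1-\lambda^2)T_i$ gives (\ref{eq:bound}).
\end{proof}

\subsection{Considerations on the proof}

The coefficients in (\ref{eq:identity}) are classical. The matrix $\Lambda$ is the one studied by \cite{kac1953}. Its inverse is tridiagonal, with interior rows $(-\lambda,\,1+\lambda^2,\,-\lambda)/(1-\lambda^2)$; see \cite{dow2003}. \cite{sebastian2024} mention that the inverse is known, but use only its existence. The simplification comes from applying these three coefficients to each individual update, where the cancellation is checked in one line. The system of equations, the cited invertibility result and the norm argument are then unnecessary. The values $f(0)$ and $f(n+1)$ let the same line handle the two end bins and the case $n=1$.

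The shorter proof also gives more information. For given $\nu$, the constant in (\ref{eq:bound}) does not depend on the number of bins. Setting $\lambda=0$ and $\nu=\gamma$, which corresponds to a separate ACI in each bin, recovers exactly the constant in (\ref{eq:aci}). Moreover, (\ref{eq:exact}) holds without any assumption on the levels. Coverage in bin $i$ therefore converges as soon as $T_i\to\infty$ and the levels of that bin and its immediate neighbours are $o(T_i)$, whatever the other levels do.

\section{A synthetic example}\label{sec:example}

Theorem \ref{thm:main} holds for each individual data sequence. Its assumptions do not force the coverage probability at a single time,
\[
p_t=\mathbb P\left(y_t\in\widehat C^c_t\ \middle|\ i_t=i\right),
\]
to converge. Take $\alpha^*=1/2$, $0<\gamma\le1/2$ and $\mathcal S=\{0,+\infty\}$, so that $Q_p(\mathcal S)=0$ for $0<p\le1/2$. Let the base interval always be $[-1,1]$, with length in bin $i$. Let $y_t=0$ for odd $t$ and $y_t=2$ for even $t$.

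As long as the levels lie in $[1/2,3/4]$, the reported interval is $[-1,1]$. Each odd step then covers and raises level $j$ from $1/2$ to $1/2+\gamma\lambda^{|j-i|}/2\le3/4$. The next step misses and returns it to $1/2$. Thus the levels are bounded and $\cov_i(T)\to1/2$, whereas $p_t$ alternates between $1$ and $0$.

The absence of a limit is the only way in which $p_t\to1-\alpha^*$ can fail. Suppose that the data are random, that the levels obey the bound of Theorem \ref{thm:main} almost surely for a fixed $\nu$, and that bin $i$ is almost surely visited infinitely often. Write $\pi_t=\mathbb P(i_t=i)$ and omit the times with $\pi_t=0$. Then $\sum_t\pi_t=\infty$, and taking expectations in (\ref{eq:exact}) gives
\[
\left|\frac{\sum_{t\le T}\pi_tp_t}{\sum_{t\le T}\pi_t}-(1-\alpha^*)\right|
\le\frac{1+\lambda}{1-\lambda}\cdot\frac{M}{\gamma\sum_{t\le T}\pi_t}\longrightarrow0.
\]
The weighted mean on the left is the probability of coverage, conditional on bin $i$, at a time drawn uniformly from $\{1,\dots,T\}$ independently of the data. This probability always tends to $1-\alpha^*$. Consequently, if $p_t$ converges, its limit is $1-\alpha^*$.

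\section{Conclusions and future work}\label{sec:conclusions}

With geometric weights, the accumulated coverage error of a bin is a fixed combination of the displacements of at most three levels. The coverage theorem for WACI follows at once, together with a rate. The value of $\nu$ obtained in \ref{ap:bounded} grows exponentially with the number of bins, and we do not determine the best possible value. A smaller one would make (\ref{eq:bound}) useful in advance on fine grids.

\appendix

\section{Boundedness of the levels}\label{ap:bounded}

Assume here that each bin uses its own level, that is, $\tilde\alpha_t=\bm\alpha_t[i_t]$. Theorem \ref{thm:main} needs no such assumption, and also applies when the level is read from the nearest grid point. As in \cite{sebastian2024}, a negative level produces the interval $\mathbb R$ and a level above $1$ produces the empty set. Therefore
\begin{equation}\label{eq:sign}
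\err_t=0\ \Longrightarrow\ \bm\alpha_t[i_t]\le1,
\qquad
\err_t=1\ \Longrightarrow\ \bm\alpha_t[i_t]\ge0.
\end{equation}

After a change of variables, boundedness becomes a form of the perceptron cycling theorem \citep{minsky1969,block1970}, which has also been used to obtain rates of order $1/T$ in herding \citep{chen2016}. Related results bound successive projections onto finitely many affine subspaces \citep{aharoni1984,meshulam1996}. We claim no novelty for this general principle, and give a direct proof of the case needed.

\begin{theorem}\label{thm:bounded}
Under (\ref{eq:update}) and (\ref{eq:sign}), there is $\nu\in\mathbb N$, depending only on $n$, $\lambda$ and $\gamma$, such that $\bm\alpha_t[j]\in[-\nu,1+\nu]$ for all $t$ and $j$.
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $v_1=e_1$ and $v_{j+1}=\lambda v_j+\sqrt{1-\lambda^2}\,e_{j+1}$. These are linearly independent unit vectors with $\langle v_j,v_k\rangle=\lambda^{|j-k|}$. Hence
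\[
\bm\alpha_t[j]=\alpha^*+\langle\theta_t,v_j\rangle,
\qquad\text{where}\quad
\theta_t=\gamma\sum_{r<t}(\alpha^*-\err_r)v_{i_r}.
\]

For $A\subseteq\{1,\dots,n\}$, let $\Pi_A$ be the orthogonal projection onto $\{v_j:j\in A\}^\perp$. Let $d>0$ be the minimum of $\|\Pi_Av_k\|$ over all $A$ and all $k\notin A$. Define $R_0,\dots,R_n\ge0$ and $V:\mathbb R^n\to\mathbb R$ by
\[
R_0=0,\qquad R_{m+1}^2=R_m^2+\frac{(R_m+1+\gamma)^2}{d^2},\qquad
V(x)=\max_A\left(\|\Pi_Ax\|^2+R_{\#A}^2\right).
\]
We show that $V(\theta_{t+1})\le V(\theta_t)$.

Write $x=\theta_{t+1}=\theta_t+hv$ with $0<h<\gamma$, where $v=v_{i_t}$ if $\err_t=0$ and $v=-v_{i_t}$ otherwise. By (\ref{eq:sign}), $\langle\theta_t,v\rangle\le1$, so $\langle x,v\rangle<1+\gamma$. Let $A$ attain the maximum in $V(x)$, and put $m=\#A$ and $s=\langle\Pi_Ax,v\rangle$. Comparing $A$ with the empty set gives $\|x-\Pi_Ax\|\le R_m$, and thus
\[
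s=\langle x,v\rangle-\langle x-\Pi_Ax,v\rangle<R_m+1+\gamma.
\]
If $s>0$, then $i_t\notin A$, and the set $B=A\cup\{i_t\}$ satisfies
\[
\|\Pi_Ax\|^2-\|\Pi_Bx\|^2=\frac{s^2}{\|\Pi_Av\|^2}<R_{m+1}^2-R_m^2,
\]
which contradicts the choice of $A$. So $s\le0$, and
\[
\|\Pi_A\theta_t\|^2=\|\Pi_Ax\|^2-2hs+h^2\|\Pi_Av\|^2\ge\|\Pi_Ax\|^2.
\]
Adding $R_m^2$ to both sides gives $V(\theta_t)\ge V(\theta_{t+1})$.

Since $\theta_1=0$, it follows that $\|\theta_t\|^2\le V(\theta_t)\le V(0)=R_n^2$. Thus $|\bm\alpha_t[j]-\alpha^*|\le R_n$, and $\nu=\lceil R_n\rceil$ suffices.
\end{proof}

\end{document}
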